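# Minimax classification from marginals can need superexponentially many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear probabilistic classifiers (LPCs) minimize the worst-case 0-1 loss over the distributions under which the expectation of an $m$-dimensional generating function lies in a confidence region. Their known excess risk bounds decay as $1/\sqrt n$, with a constant given by the solutions of a linear program. This paper determines how far such bounds can be improved. For generating functions with binary components, the worst-case sample size is $m^{(1+o(1))m}$ with confidence intervals and $m^{(1/2+o(1))m}$ with regions of arbitrary shape. The obstruction already occurs for ordinary marginals. The pairwise tables of $k$ binary features need $k^{\Theta(k^2)}$ samples, and those of three features with $B$ values need $2^{\Theta(B^2)}$. Below these sizes, an LPC can be essentially no better than a coin toss, although exact expectations would give it zero risk. A fixed family of marginals needs polynomially many samples in $B$ if and only if it is acyclic.

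## 1 Introduction

Mazuelas, Zanoni, and Pérez [1] learn classifiers from interval estimates for the expectation of a generating function $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$. Their LPC minimizes the worst-case error probability over the distributions compatible with the intervals, and this minimax value bounds its risk. Theorem 2 of [1] shows that, with probability $1-\delta$, the minimax value exceeds the one given by exact expectations by at most

$$2M_\Phi\|\mathbf c\|_2\sqrt{\frac{\log(2m/\delta)}{2n}}.\tag{1}$$

Here $\mathbf c$ lists the ranges of the components of $\Phi$, and $M_\Phi$ bounds the norm of the solutions of a linear program. Later bounds for these classifiers [2, 3] also multiply the estimation error by a norm of the optimal parameters.

Two ways of improving LPCs are suggested in [1]. One is to use tighter intervals. The other is to keep the dimension of $\Phi$ small. The generating function proposed there is the full joint table of the label and the outputs of $k$ base classifiers, so it is only practical for small $k$. Low-order marginals are the natural substitute, and they are common in minimax classification [4, 5]. To our knowledge, no sample size lower bounds were available for either option.

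**Main contributions**

This paper shows that tighter intervals cannot remove the factor $M_\Phi^2$ from the sample size given by (1). Regions of other shapes can reduce it to $M_\Phi$, and no further. We also show that replacing the full table by low-order marginals can greatly increase the sample size, whatever confidence region is used. For two labels and a fixed excess risk below $1/2$, the sample sizes are as follows.

| Generating function | Samples |
|---|---|
| Worst case with binary components, best intervals | $m^{(1+o(1))m}$ |
| Worst case with binary components, best region | $m^{(1/2+o(1))m}$ |
| All $d$-way tables of binary features, fixed $d\ge2$ | $m^{\Theta(m)}$ |
| Pairwise tables of three features with $B$ values ($m=6B^2$) | $2^{\Theta(m)}$ |
| Any acyclic family of $r$ tables | $\tilde O(mr)$ |

Related work is discussed after each result. The results are:

- A characterization of the sample size for every generating function, with a polyhedral region that nearly attains it (Theorem 1 in Section 2).
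- The optimal exponents for generating functions with binary components (Theorem 2 in Section 3).
- Tight bounds for marginals, and a dichotomy between acyclic and cyclic families (Theorems 3 and 4 in Section 4).

*Notation:* $[k]=\{1,\dots,k\}$, $u^+$ is the positive part of $u$, and $\mathbf e_i$ is the $i$-th unit vector. $\Delta$ is the set of distributions on the finite set $\mathcal X\times\mathcal Y$. For $p,q\in\Delta$, we write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $\tau(p)=\mathbb E_p\{\Phi\}$. The $n$ training samples are independent with distribution $p^*$, and $p_n$ is their empirical distribution. The notation $\tilde O(t)$ means $O(t\log t)$.

## 2 Minimax classification over confidence regions

This section states the learning problem and then identifies the quantity that governs its sample size.

A rule $h$ assigns label $y$ to $x$ with probability $h(x,y)$. Its expected loss is $\ell(h,p)=1-\sum_{x,y}p(x,y)h(x,y)$, and its risk is $\ell(h,p^*)$. For $\mathcal C\subseteq\mathbb R^m$, let

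$$R^{\mathcal C}=\min_h\ \sup_{p:\ \tau(p)\in\mathcal C}\ell(h,p).$$

A minimizer is a *minimax rule* for $\mathcal C$. LPCs are minimax rules for boxes.

Write $R_\Phi(p)$ for the value at $\mathcal C=\{\tau(p)\}$. Thus $R_\Phi(p^*)$ is the smallest worst-case risk, denoted $R_\Phi^{\boldsymbol\tau_\infty}$ in [1]. By the minimax theorem, $R_\Phi(p)$ is the largest Bayes risk of a distribution $q$ with $\tau(q)=\tau(p)$. Likewise, $R^{\mathcal C}=\max_{\tau(p)\in\mathcal C}R_\Phi(p)$ for closed convex $\mathcal C$. Theorem 1 of [1] gives

$$1-R_\Phi(p)=\max_{\boldsymbol\lambda,\gamma}\Big\{\boldsymbol\lambda^{\mathrm T}\tau(p)+\gamma:\ \sum_{y\in J}\big(\boldsymbol\lambda^{\mathrm T}\Phi(x,y)+\gamma\big)\le1\ \text{ for all }x\in\mathcal X,\ J\subseteq\mathcal Y\Big\}.\tag{2}$$

In particular, $R_\Phi$ is concave and piecewise linear.

We take $M_\Phi$ to be the least number such that (2) has a solution with $\|\boldsymbol\lambda\|_2\le M_\Phi$ for every $p$. This is no larger than the constant in [1], which bounds all solutions. A solution for $p$ is feasible for $p'$, so

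$$R_\Phi(p')-R_\Phi(p)\le M_\Phi\|\tau(p')-\tau(p)\|_2.\tag{3}$$

Hence (1) remains true with this definition.

A *confidence region of level $1-\delta$* is a set $\mathcal C$, computed from the samples, that contains $\tau(p^*)$ with probability at least $1-\delta$ for every $p^*\in\Delta$. Let $n_\Phi(\varepsilon)$ be the least $n$ for which some region of level $0.9$ satisfies

$$\mathbb P\{R^{\mathcal C}\le R_\Phi(p^*)+\varepsilon\}\ge0.9\quad\text{for every }p^*.$$

Define $n^{\rm box}_\Phi(\varepsilon)\ge n_\Phi(\varepsilon)$ in the same way, allowing only boxes.

The next result relates $n_\Phi$ to the *stability radius*

$$\rho_\Phi(\varepsilon)=\min\{\mathrm{TV}(p,p'):\ R_\Phi(p')\ge R_\Phi(p)+\varepsilon\},$$

which is infinite if there is no such pair.

**Theorem 1.** Let $\varepsilon,\delta\in(0,1)$.

i) If $\rho_\Phi(\varepsilon)$ is finite, there is a $p^*$ for which every region of level $1-\delta$ has $R^{\mathcal C}\ge R_\Phi(p^*)+\varepsilon$ with probability at least $1-\delta-n\rho_\Phi(\varepsilon)$.

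ii) Let $\kappa=4\big((m+1)\log(2n+1)+\log(8/\delta)\big)/(\varepsilon n)$. The polytope

$$\mathcal C_n=\big\{\tau(q):\ q\in\Delta,\ \|(q-(1+\varepsilon)p_n)^+\|_1\le\kappa\big\}$$

is a region of level $1-\delta$. If $\kappa<\rho_\Phi(\varepsilon)$, then $R^{\mathcal C_n}\le R_\Phi(p^*)+4\varepsilon$ with probability at least $1-\delta$.

*Proof.* See Appendix 6.2.

Whenever the radii are finite, it follows that

$$\frac{0.8}{\rho_\Phi(2\varepsilon)}\le n_\Phi(\varepsilon)\le\tilde O\Big(\frac{m}{\varepsilon\,\rho_\Phi(\varepsilon/4)}\Big).\tag{4}$$

Part i) is the classical two-point argument based on a modulus of continuity [6, 7]. Part ii) shows that one region is nearly optimal for every generating function. It allows a relative change in the mass of the observed examples, but only $O(\log n/n)$ additional mass elsewhere.

**Proposition 1.** For every $\Phi$, $\rho_\Phi(\varepsilon)\ge\varepsilon/(M_\Phi\|\mathbf c\|_2)$. If every value of $\Phi$ lies in $\{0,1\}^m$ and has at most $s$ ones, then

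$$M_\Phi\le(m+1)^{3/2}\big(|\mathcal Y|\sqrt{s+1}\big)^{m+1}.$$

*Proof.* See Appendix 6.3.

Thus $\tilde O(mM_\Phi\|\mathbf c\|_2/\varepsilon^2)$ samples suffice with $\mathcal C_n$, whereas the sample size given by (1) is quadratic in $M_\Phi$.

## 3 Generalization lower bounds

This section shows that both exponents of $M_\Phi$ are optimal. The lower bounds apply to the actual risk of the classifier as well as to its minimax value.

From now on $\mathcal Y=\{-1,1\}$, and $\bar p(x,y)=p(x,-y)$. We call $(p,p')$ a *flip pair with gap $\eta$* if

$$R_\Phi(p)=0,\qquad \mathrm{TV}(p,p')\le\eta,\qquad\tau(p')=\tau(\bar p').$$

The expectations of $p$ guarantee perfect classification, while those of the nearby $p'$ do not change when all labels are reversed.

**Proposition 2.** Let $(p,p')$ be a flip pair with gap $\eta$.

i) $R_\Phi(p')=1/2$, and $n_\Phi(\varepsilon)\ge0.8/\eta$ for every $\varepsilon<1/2$.

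ii) Let $p^*$ have the same support as $p$, with $p^*\ge(1-\beta)p$ for some $\beta\in[0,1)$. Then $R_\Phi(p^*)=0$. However, for every region of level $1-\delta$, with probability at least $1-\delta-n\eta$, all minimax rules have risk at least $1/2-\beta-\eta$.

iii) Let $\hat h$ be the output of any learning method. For $p^*=p$ or for $p^*=p'$,

$$\mathbb E\Big\{\max_{q:\ \tau(q)=\tau(p^*)}\ell(\hat h,q)\Big\}\ge R_\Phi(p^*)+\frac14-\frac{(n+1)\eta}{2}.$$

*Proof.* See Appendix 6.4.

Part ii) shows that the actual distribution does not need tiny or finely tuned probabilities. Suppose $p$ has at most $m$ support points and $\beta>0$. List each support point $z$ exactly $\lceil p(z)m(1-\beta)/\beta\rceil$ times. This data set has at most $m/\beta$ examples, and its empirical distribution is an admissible $p^*$.

The proposition does not bound the risk of LPCs based on point estimates. On such a $p^*$ their minimax value is zero, so they classify every training example correctly and have expected risk at most $m/n$. Part iii) does apply to them. With $o(1/\eta)$ samples, no method can be nearly minimax for the exact expectations of every distribution.

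**Theorem 2.** For every sufficiently large $m$, there is a generating function with values in $\{0,1\}^m$ that has a flip pair $(p,p')$ with gap $\eta\le m^{-m/2}2^{O(m)}$. For $p^*=p$ and every box of level $1-\delta$, with probability at least $1-2\delta-\eta\sqrt{2n}$, all minimax rules have risk exactly $1/2$.

Consequently, for fixed $\varepsilon\in(0,1/2)$, the maxima over generating functions with values in $\{0,1\}^m$ satisfy

$$\max_\Phi n^{\rm box}_\Phi(\varepsilon)=m^{(1+o(1))m},\qquad\max_\Phi n_\Phi(\varepsilon)=m^{(1/2+o(1))m}.$$

*Proof.* See Appendix 6.5.

By Proposition 1, this example has $M_\Phi=m^{(1/2+o(1))m}$. Hence the exponent 2 of $M_\Phi$ is optimal for intervals, and the exponent 1 is optimal for general regions. The component that defeats intervals is an almost fair coin, so adapting them to the variance does not help.

The example uses the ill-conditioned matrices of Alon and Vũ [8], which build on Håstad's threshold gates [9]. Such matrices have been used to obtain large dual solutions in maximum entropy programs over specially chosen polytopes [10]. The generating function in Theorem 2 is also specially chosen. The next section treats standard ones.

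## 4 Marginals and choice of generating function

Let $\mathcal X=\{0,\dots,B-1\}^k$, and let $\mathcal H$ be a family of subsets that covers $[k]$. The generating function $\Phi_{\mathcal H}$ has one indicator component for each event $\{x_S=v,\ y=y_0\}$ with $S\in\mathcal H$. Its expectation lists the joint tables of $x_S$ and the label, and its dimension is $m=2\sum_{S\in\mathcal H}B^{|S|}$. If the features are the outputs of fixed base classifiers and $\mathcal H=\{[k]\}$, this is the generating function proposed in [1].

**Theorem 3.** There is an absolute constant $N_0$ with the following property. Let $B=2$ and $d\ge2$, suppose that $N=\lfloor k/(6d)\rfloor\ge N_0$, and let $\mathcal H$ consist of all $d$-element subsets of $[k]$. Then $\Phi=\Phi_{\mathcal H}$ has a flip pair $(p,p')$ with gap

$$N^{-N^d/4},$$

in which $p$ has at most $m$ support points. For fixed $d$ and $\varepsilon\in(0,1/2)$, both $n_\Phi(\varepsilon)$ and $n_\Phi^{\rm box}(\varepsilon)$ are $m^{\Theta(m)}$.

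*Proof.* See Appendix 6.6.

Pairwise tables therefore need $k^{\Theta(k^2)}$ samples. If $d$ is a small constant multiple of $k$, the sample size is doubly exponential in $k$. By contrast, Theorem 4 below shows that $\tilde O(k^2)$ samples suffice for $d=1$, and $\tilde O(2^k)$ suffice for the full table.

The closest earlier result is Podolskii's construction of degree-$d$ threshold functions that need weights $k^{\Omega(k^d)}$ [11]. We borrow its idea of placing many ill-conditioned systems in series. Large weights give two separable classes with nearly equal moments, but other distributions with those moments may overlap. A flip pair requires the two classes to lie on *disjoint faces* of the marginal polytope. For $d=2$, our proof produces disjoint faces of the correlation polytope at distance $k^{-\Omega(k^2)}$. Distances of this kind are studied for general lattice polytopes in [12].

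The next result identifies the families that remain stable as the number of feature values grows. A family is *acyclic* if its members can be ordered so that each one after the first meets the union of its predecessors inside a single predecessor.

**Theorem 4.** Let $\Phi=\Phi_{\mathcal H}$.

i) If $\mathcal H$ is acyclic, then $\rho_\Phi(\varepsilon)\ge\varepsilon/|\mathcal H|$. Hence $n_\Phi(\varepsilon)=\tilde O(m|\mathcal H|/\varepsilon^2)$.

ii) If $\mathcal H$ is not acyclic and $B$ is sufficiently large in terms of $\mathcal H$, then $\Phi$ has a flip pair with gap $2^{-cB^2}$, where $c>0$ is an absolute constant.

iii) If $\mathcal H=\{\{1,2\},\{1,3\},\{2,3\}\}$, the first distribution of this pair has at most $m$ support points. For fixed $\varepsilon\in(0,1/2)$, both $n_\Phi(\varepsilon)$ and $n_\Phi^{\rm box}(\varepsilon)$ are $2^{\Theta(B^2)}$.

*Proof.* See Appendix 6.7.

For three features, reducing the dimension from $2B^3$ to $6B^2$ thus raises the sample size from $\tilde O(B^3)$ to $2^{\Theta(B^2)}$.

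Part i) rests on Vorob'ev's extension of consistent marginals [13]. Three-way tables with given two-way margins are known to encode arbitrary linear programs [14]. To obtain the exponent $B^2$, we use a telescope of Möbius bands and identify many of its vertices. This follows an idea in Newman's construction of small complexes with large torsion [15]. Here the identified complex must also form a face of the marginal polytope, which we ensure by placing the telescope along a lattice walk.

## 5 Conclusion

The sample size of minimax classification over confidence regions is governed by the stability of the smallest worst-case risk in total variation. The dependence on $M_\Phi$ in [1] is optimal for intervals, and other regions improve it from quadratic to linear. A generating function of small dimension can still need a very large sample: pairwise marginals attain the worst possible order of growth in the exponent, while acyclic families are stable. These results are worst-case and asymptotic, and the best constants in the exponents of Theorems 3 and 4 remain open.

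## 6 Appendices

### 6.1 Auxiliary lemmas

The first three lemmas are known results.

**Lemma 1** (relative Vapnik–Chervonenkis inequalities [16, Theorem 5.1]). Consider a class of sets with VC dimension at most $m+1$, and let $D=(m+1)\log(2n+1)+\log(8/\delta)$. With probability at least $1-\delta$, every set $E$ in the class satisfies

$$p^*(E)-p_n(E)\le2\sqrt{p^*(E)D/n},\qquad p_n(E)-p^*(E)\le2\sqrt{p_n(E)D/n}.$$

**Lemma 2** ([8]). There is a constant $c_0>0$ such that, for every $N$, some invertible matrix in $\{0,1\}^{N\times N}$ has an inverse with an entry of absolute value at least $(c_0N)^{N/2}$. The same holds for $\{-1,1\}^{N\times N}$.

**Lemma 3** ([17]). Join two elements of $[k]$ when they lie in a common member of $\mathcal H$. Then $\mathcal H$ is acyclic if and only if this graph has no chordless cycle of length at least four and each of its cliques lies in a member of $\mathcal H$.

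The last lemma turns signed measures into flip pairs. Let $\mathcal V$ be the space of functions $\sum_{S\in\mathcal H}u_S(x_S)$ on $\mathcal X$. A signed measure $\theta$ on $\mathcal X$ with $\|\theta\|_1=1$ is *exposed* if there are $f,g\in\mathcal V$ such that:

- $g\ge0$ everywhere, and $|f|\le1$ wherever $g=0$;
- $g=0$ and $f=\operatorname{sign}\theta$ on the support of $\theta$.

Define

$$\eta(\theta)=\sum_{U,v}2^{|U|}\,\big|\theta\{x_U=v\}\big|.$$

Here $U$ ranges over the sets contained in a member of $\mathcal H$, including the empty set, and $v\in\{1,\dots,B-1\}^U$. Writing $\theta_S$ for the marginal of $\theta$ on $x_S$, we have

$$\eta(\theta)\le\sum_{S\in\mathcal H}3^{|S|}\|\theta_S\|_1.\tag{5}$$

**Lemma 4.** If $\theta$ is exposed and $\eta(\theta)<1$, then $p(x,y)=(y\theta(x))^+$ is the first member of a flip pair for $\Phi_{\mathcal H}$ with gap $\eta(\theta)$.

*Proof.* Suppose $\tau(q)=\tau(p)$. Then $\mathbb E_q\{g(x)\}=0$ and $\mathbb E_q\{yf(x)\}=1$. The first equality gives $|f(x)|\le1$ almost surely, and the second then gives $y=f(x)$ almost surely. Hence $R_\Phi(p)=0$.

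The indicators of the events $\{x_U=v\}$ above span $\mathcal V$. With $\delta_a$ denoting a point mass, let

$$\xi_{U,v}=\bigotimes_{i\in U}(\delta_{v_i}-\delta_0)\otimes\bigotimes_{i\notin U}\delta_0.$$

This signed measure has norm $2^{|U|}$. It gives mass 1 to $\{x_U=v\}$ and mass 0 to each of the other events in the list. Hence $\xi=\sum_{U,v}\theta\{x_U=v\}\,\xi_{U,v}$ has the same marginals on the members of $\mathcal H$ as $\theta$, and $\|\xi\|_1\le\eta(\theta)$.

Let $\tilde p(x,y)=\big(y(\theta-\xi)(x)\big)^+$. Then $\|\tilde p-p\|_1=\|\xi\|_1<1$, so $p'=\tilde p/\|\tilde p\|_1$ is well defined and $\|p'-p\|_1\le2\|\xi\|_1$. Finally, $p'-\bar p'$ is proportional to $y(\theta-\xi)(x)$, so $\tau(p')=\tau(\bar p')$. ∎

### 6.2 Proof of Theorem 1

i) Take $p,p'$ attaining $\rho_\Phi(\varepsilon)$, and let $p^*=p$. The laws of $n$ samples from $p$ and from $p'$ are at total variation distance at most $n\rho_\Phi(\varepsilon)$. Hence, under $p$, the region contains $\tau(p')$ with probability at least $1-\delta-n\rho_\Phi(\varepsilon)$. In that event, $R^{\mathcal C}\ge R_\Phi(p')\ge R_\Phi(p)+\varepsilon$.

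ii) For $p\in\Delta$, let $\mathcal N(p)=\{q\in\Delta:\|(q-(1+\varepsilon)p)^+\|_1\le\kappa\}$, so that $\mathcal C_n=\tau(\mathcal N(p_n))$.

Apply Lemma 1 to the sets $E=\{\boldsymbol\lambda^{\mathrm T}\Phi>t\}$, and use

$$2\sqrt{aD/n}\le\frac{\varepsilon}{1+\varepsilon}\,a+\frac{(1+\varepsilon)D}{\varepsilon n}.$$

With probability at least $1-\delta$, all these sets satisfy

$$p^*(E)\le(1+\varepsilon)p_n(E)+\kappa,\qquad p_n(E)\le(1+\varepsilon)p^*(E)+\kappa.\tag{6}$$

Assume (6), fix $\boldsymbol\lambda$, and put $u=\boldsymbol\lambda^{\mathrm T}\Phi$. Add mass $\kappa$ to the measure $(1+\varepsilon)p_n$ at a maximizer of $u$. Then keep one unit of mass with the largest values of $u$. The resulting distribution $q$ lies in $\mathcal N(p_n)$, and for $t<\max u$,

$$q\{u>t\}=\min\big\{1,\ (1+\varepsilon)p_n\{u>t\}+\kappa\big\}\ge p^*\{u>t\}.$$

Thus $\boldsymbol\lambda^{\mathrm T}\tau(q)\ge\boldsymbol\lambda^{\mathrm T}\tau(p^*)$. Since $\boldsymbol\lambda$ is arbitrary and $\mathcal C_n$ is closed and convex, $\tau(p^*)\in\mathcal C_n$. The same argument, with the second inequality in (6), gives $\tau(p_n)\in\tau(\mathcal N(p^*))$.

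Now suppose $\kappa<\rho_\Phi(\varepsilon)$. For any $p\in\Delta$ and $q\in\mathcal N(p)$, choose a distribution $q'$ with

$$\min\{q,(1+\varepsilon)p\}\le q'\le(1+\varepsilon)p.$$

Then $\mathrm{TV}(q,q')\le\kappa$, so $R_\Phi(q)\le R_\Phi(q')+\varepsilon$. Also, $p$ is a mixture in which $q'$ has weight $1/(1+\varepsilon)$. Concavity and nonnegativity give $R_\Phi(q')\le(1+\varepsilon)R_\Phi(p)$. Therefore $R_\Phi(q)\le R_\Phi(p)+2\varepsilon$.

Applying this with $p=p_n$ and with $p=p^*$ yields

$$R^{\mathcal C_n}\le R_\Phi(p_n)+2\varepsilon\le R_\Phi(p^*)+4\varepsilon.\qquad∎$$

### 6.3 Proof of Proposition 1

The first claim follows from (3), because $|\tau_i(p')-\tau_i(p)|\le c_i\,\mathrm{TV}(p,p')$.

For the second, choose among $1,\Phi_1,\dots,\Phi_m$ a basis of their span, of size $r\le m+1$. Set the other coefficients in (2) to zero, which does not change its value. The constraints with $|J|=1$ now have rank $r$, so the maximum is attained at a vertex.

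This vertex equals $\mathbf G^{-1}\mathbf 1$ for an invertible integer matrix $\mathbf G$ whose rows have Euclidean norm at most $|\mathcal Y|\sqrt{s+1}$. Since $|\det\mathbf G|\ge1$, Hadamard's inequality for the cofactors bounds every entry of $\mathbf G^{-1}$ by $(|\mathcal Y|\sqrt{s+1})^{r}$ in absolute value. The claim follows. ∎

### 6.4 Proof of Proposition 2

i) Every rule satisfies $\ell(h,p')+\ell(h,\bar p')=1$, and a coin toss has loss $1/2$ under every distribution. Hence $R_\Phi(p')=1/2$ and $\rho_\Phi(1/2)\le\eta$. Theorem 1 i) gives the bound on $n_\Phi$.

ii) The supports agree, so $p$ is a mixture in which $p^*$ has positive weight. Concavity and nonnegativity give $R_\Phi(p^*)=0$.

Write $p^*=(1-\beta)p+\beta u$ with $u\in\Delta$, and set

$$q_1=(1-\beta)p'+\beta u,\qquad q_2=(1-\beta)\bar p'+\beta u.$$

Then $\tau(q_1)=\tau(q_2)$ and $\mathrm{TV}(p^*,q_1)\le\eta$. Under $p^*$, the region therefore contains $\tau(q_2)$ with probability at least $1-\delta-n\eta$.

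In that event, every minimax rule has $\ell(h,q_2)\le1/2$, by comparison with a coin toss. Since $\ell(h,q_1)+\ell(h,q_2)\ge1-\beta$,

$$\ell(h,p^*)\ge\ell(h,q_1)-\eta\ge\tfrac12-\beta-\eta.$$

iii) For $p^*=p$, the worst-case loss of $h$ exceeds $R_\Phi(p^*)$ by at least $\ell(h,p)$. For $p^*=p'$, the excess is at least

$$\ell(h,\bar p')-\tfrac12\ge\tfrac12-\eta-\ell(h,p).$$

The expectations of $\ell(\hat h,p)$ under the two sampling laws differ by at most $n\eta$. Hence the two expected excesses sum to at least $1/2-(n+1)\eta$. ∎

### 6.5 Proof of Theorem 2

Let $N=m-1$. Take $\mathbf A\in\{-1,1\}^{N\times N}$ from Lemma 2, with rows $\mathbf a_1,\dots,\mathbf a_N$. After permuting columns, the large entry of $\mathbf A^{-1}$ lies in its first row $\mathbf w$. Put $\eta=1/\|\mathbf w\|_1$ and $\theta=\eta\mathbf w$. Then

$$\|\theta\|_1=1,\qquad\sum_r\theta_r\mathbf a_r=\eta\mathbf e_1,\qquad\eta\le(c_0N)^{-N/2}.$$

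Let $\mathcal X=\{0,\dots,N\}$, and define $\Phi=(\Psi+\mathbf 1)/2$, where

$$\Psi(r,y)=(y\mathbf a_r,-1)\quad\text{for }r\ge1,\qquad\Psi(0,y)=(y,1,\dots,1).$$

This change of variables preserves boxes, so we work with $\Psi$.

Let $p(r,y)=(y\theta_r)^+$ for $r\ge1$, with no mass at $x=0$. Its mean is $(\eta\mathbf e_1,-1)$. A distribution $q$ with this mean has no mass at $x=0$, by the last component. Invertibility of $\mathbf A$ then gives $q(r,1)-q(r,-1)=\theta_r$. As $\|\theta\|_1=1$, this forces $q=p$, so $R_\Phi(p)=0$.

Let $p'=(p+\eta\delta_{(0,-1)})/(1+\eta)$. It is within $\eta$ of $p$, and the means of $p'$ and $\bar p'$ differ by $(2\eta\mathbf e_1-2\eta\mathbf e_1)/(1+\eta)=0$. Thus $(p,p')$ is a flip pair.

For the claim about boxes, define

$$\tilde p=p\,\frac{1-\eta\Psi_1}{1+\eta\Psi_1}.$$

Since $p\{\Psi_1=\pm1\}=(1\pm\eta)/2$, this is a distribution under which $\Psi_1$ has mean $-\eta$. For $\eta\le1/2$,

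$$\mathrm{KL}(p\,\|\,\tilde p)=\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2.$$

By Pinsker's inequality, the two sampling laws are within $\eta\sqrt{2n}$ in total variation. Under $p$, the box therefore contains the means of both $p$ and $\tilde p$ with probability at least $1-2\delta-\eta\sqrt{2n}$.

A box containing these two points also contains $(-\eta\mathbf e_1,-1)$, which is the mean of $\bar p$. A minimax rule then has loss at most $1/2$ under both $p$ and $\bar p$. These losses sum to 1, so both equal $1/2$.

We have shown $n_\Phi(\varepsilon)=\Omega(1/\eta)$ and $n^{\rm box}_\Phi(\varepsilon)=\Omega(1/\eta^2)$. The matching upper bounds follow from Proposition 1 with $s=m$, together with Theorem 1 ii) and (1), respectively. ∎

### 6.6 Proof of Theorem 3

The first step constructs linearly independent rank-one tensors that are nearly dependent. The second encodes them as an exposed measure.

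**Step 1.** Take $\mathbf A\in\{0,1\}^{N\times N}$ from Lemma 2, with rows $\mathbf a_r$. After permuting rows and columns, the first row $\mathbf w$ of $\mathbf A^{-1}$ satisfies

$$\sum_rw_r\mathbf a_r=\mathbf e_1,\qquad|w_1|\ge(c_0N)^{N/2}.$$

Order the $T=N^{d-1}$ points of $[N]^{d-1}$ so that consecutive points differ by one in a single coordinate. If $(u_1,\dots,u_{d-1})$ is the $t$-th point, let $E_t=\mathbf e_{u_1}\otimes\dots\otimes\mathbf e_{u_{d-1}}$. Let $\iota_t$ embed $\mathbb R^N$ in the first half of $\mathbb R^{2N}$ for odd $t$, and in the second half for even $t$.

Let $\mathcal Z$ consist of the tensors

$$P_{t,r}=E_t\otimes\big(\iota_t\mathbf a_r+\mathbb 1\{r=1,\,t>1\}\,\iota_{t-1}\mathbf e_1\big),\qquad t\in[T],\ r\in[N],$$

$$Q_t=(E_t+E_{t+1})\otimes\iota_t\mathbf e_1,\qquad t\in[T-1].$$

List them in the groups $P_{1,\cdot},Q_1,P_{2,\cdot},Q_2,\dots$. The group $P_{t,\cdot}$ is the first to use the coordinates $E_t\otimes\iota_t\mathbf e_i$, and its matrix on those coordinates is $\mathbf A$. The tensor $Q_t$ is the first to use $E_{t+1}\otimes\iota_t\mathbf e_1$. This block triangular structure shows that $\mathcal Z$ is linearly independent.

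The coordinate tensors $D_t=E_t\otimes\iota_t\mathbf e_1$ satisfy

$$D_1=\sum_rw_rP_{1,r},\qquad D_t=\sum_rw_rP_{t,r}-w_1Q_{t-1}+w_1D_{t-1}\quad(t>1).$$

Hence $D_T$ is a combination of $\mathcal Z$ in which $P_{1,1}$ has coefficient $(w_1)^T$. Normalizing gives coefficients $\alpha_Z$ with

$$\sum_Z|\alpha_Z|=1,\qquad\Big\|\sum_Z\alpha_ZZ\Big\|_1\le|w_1|^{-T}\le(c_0N)^{-N^d/2}.\tag{7}$$

**Step 2.** Every $Z\in\mathcal Z$ is a product $\mathbf v_1\otimes\dots\otimes\mathbf v_d$ of nonzero binary vectors. Let $\mathcal L_j$ be the set of vectors that occur as the $j$-th factor. For $j<d$, they have the form $\mathbf e_u$ or $\mathbf e_u+\mathbf e_{u+1}$, so $|\mathcal L_j|\le2N$. Also $|\mathcal L_d|\le2N+4$.

For each $j$, reserve the following binary features:

- a selector bit $\sigma_{j,\mathbf v}$ for each $\mathbf v\in\mathcal L_j$;
- two registers $\mathbf z_{j,1}$ and $\mathbf z_{j,-1}$, each as long as the $j$-th factor.

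This uses at most $4N(d-1)+6N+4\le6dN\le k$ features. Call the remaining features spare.

For $Z\in\mathcal Z$ and $s\in\{-1,1\}^d$, define the point $x(Z,s)$ as follows. The selectors indicate the factors of $Z$, the register $\mathbf z_{j,s_j}$ holds its $j$-th factor, and all other bits are zero. These points are distinct.

They form exactly the zero set of the nonnegative polynomial

$$\begin{aligned}g={}&\sum_j\Big(1-\sum_{\mathbf v}\sigma_{j,\mathbf v}\Big)^2+\sum_j\Big\|\mathbf z_{j,1}+\mathbf z_{j,-1}-\sum_{\mathbf v}\sigma_{j,\mathbf v}\mathbf v\Big\|_2^2+\sum_j(\mathbf 1^{\mathrm T}\mathbf z_{j,1})(\mathbf 1^{\mathrm T}\mathbf z_{j,-1})\\&+\sum_{\substack{\mathbf v_1\in\mathcal L_1,\dots,\mathbf v_d\in\mathcal L_d\\ \mathbf v_1\otimes\dots\otimes\mathbf v_d\notin\mathcal Z}}\ \prod_j\sigma_{j,\mathbf v_j}+\sum_{i\text{ spare}}x_i.\end{aligned}$$

Since $d\ge2$, this polynomial has degree at most $d$ and belongs to $\mathcal V$.

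Define $\theta(x(Z,s))=2^{-d}\alpha_Z\,s_1\cdots s_d$, and $\theta=0$ elsewhere. By linear independence, there is a tensor $W$ with $\langle W,Z\rangle=\operatorname{sign}\alpha_Z$ for all $Z\in\mathcal Z$. The polynomial

$$f=\Big\langle W,\ \bigotimes_{j=1}^d(\mathbf z_{j,1}-\mathbf z_{j,-1})\Big\rangle$$

belongs to $\mathcal V$ and equals $\operatorname{sign}\theta$ on the zero set of $g$. Hence $\theta$ is exposed.

For $B=2$, the masses in the definition of $\eta(\theta)$ are the integrals of the multilinear monomials of degree at most $d$. If a monomial has no register bit with index $j$, summing over $s_j$ shows that its integral is zero.

Every other monomial has exactly one register bit for each $j$, and no other variable. Its integral is $\pm2^{-d}$ times an entry of $\sum_Z\alpha_ZZ$, and each entry arises from $2^d$ monomials. By (7),

$$\eta(\theta)\le2^d(c_0N)^{-N^d/2}\le N^{-N^d/4}$$

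once $N\ge2$ and $c_0\sqrt N\ge2$.

Lemma 4 gives the flip pair. The support of $p$ has at most $2^d|\mathcal Z|\le2^{d+1}N^d\le2^{d+1}\binom kd=m$ points.

For fixed $d$ we have $m=\Theta(N^d)$, so Proposition 2 gives the lower bound $m^{\Omega(m)}$. Proposition 1 and (1) give the upper bound $m^{O(m)}$. ∎

### 6.7 Proof of Theorem 4

**Acyclic families.** Let $p,p'\in\Delta$. Choose $q'$ with $\tau(q')=\tau(p')$ and Bayes risk $R_\Phi(p')$.

For each $S\in\mathcal H$ in turn, remove just enough mass from $q'$ that no cell $\{x_S=v,\ y=y_0\}$ has more mass than under $p$. Each step removes at most $\mathrm{TV}(p,p')$. Call the remaining measure $q_0$.

For each label, the tables of $p-q_0$ on the members of $\mathcal H$ are nonnegative and agree on intersections. They are therefore the tables of a nonnegative measure $q_1$ [13]. To construct it, follow the acyclic order and generate the new coordinates of each table from their conditional law given its old coordinates.

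The distribution $q=q_0+q_1$ has $\tau(q)=\tau(p)$ and $\mathrm{TV}(q,q')\le|\mathcal H|\,\mathrm{TV}(p,p')$. Bayes risk is 1-Lipschitz in total variation, so

$$R_\Phi(p')-R_\Phi(p)\le|\mathcal H|\,\mathrm{TV}(p,p').$$

Together with Theorem 1 ii), this proves i).

**Three features.** We construct an exposed measure for $\mathcal H=\{\{1,2\},\{1,3\},\{2,3\}\}$ in three steps. Let $b\ge2$ be an integer, chosen below, and let $T=2b^2-1$.

*Step 1: a large chain with a small boundary.* Fix a triangulated Möbius band whose boundary and core are disjoint induced cycles of equal length. Take copies $K_1,\dots,K_{T-1}$, and glue the core $C_t$ of $K_t$ to the boundary of $K_{t+1}$. Let $C_0$ be the boundary of $K_1$, and let $K_T$ be a cone over the last core $C_{T-1}$.

Let $K$ be the barycentric subdivision of the union. Its vertices have three types, according to the dimension of the original face. Each triangle has one vertex of each type, and any three pairwise adjacent vertices span a triangle.

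Orient all simplices by increasing type. For a real 2-chain $\zeta$, the coefficient of an edge in $\partial\zeta$ is then, up to sign, the sum of the coefficients of the triangles containing it.

Retracting the bands successively onto their cores shows that $K$ is contractible. Since $K$ has dimension two, $\partial$ is injective on 2-chains. By duality,

$$\text{every function on the triangles is the sum of a function on edges over their three sides.}\tag{8}$$

With suitable orientations of the cycles, there are 2-chains $\zeta_t$ on the subdivided $K_t$ with $\partial\zeta_t=C_{t-1}-2C_t$ for $t<T$, and $\partial\zeta_T=C_{T-1}$. The coefficients of $\zeta_T$ are $\pm1$, and different pieces share no triangle. Hence $\zeta=\sum_t2^{t-1}\zeta_t$ satisfies

$$\partial\zeta=C_0,\qquad\|\zeta\|_1\ge2^{T-1}.\tag{9}$$

*Step 2: encoding the vertices with $O(b)$ symbols.* Let

$$\Gamma=\{(i,j,l)\in\mathbb Z^3:\ l-i-j\in\{0,1\}\}.$$

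Traverse $[b]^2$ by a path of unit steps that visits each point once, and lift $(i,j)$ to $(i,j,i+j)$. Between two consecutive lifted points, insert $(i,j,i+j+1)$, where $(i,j)$ is the one with the smaller coordinate sum.

This gives a walk $\pi(1),\dots,\pi(T)$ in $\Gamma\cap[2b]^3$. Each step changes one coordinate by one, and each point is visited at most twice.

The *location* of a vertex of $K$ is $\pi(t)$, where $t$ is the least index such that the vertex lies in $K_t$. The vertices of any simplex are located at no more than two points, which are consecutive on the walk.

Only a bounded number of vertices have any given location. Greedy coloring therefore assigns *names* from a set of absolute constant size $L$, so that distinct vertices whose locations are within $\ell_\infty$ distance 4 have distinct names.

Encode a vertex of type $j\in\{1,2,3\}$ as a value of feature $j$. This value is the pair consisting of its name and the $j$-th coordinate of its location, which we call its *position*. At most $2bL$ values are needed, so we take $b=\lfloor B/(2L)\rfloor$. Unused values receive arbitrary integer positions.

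Consecutive points of the walk differ in only one coordinate. Hence the positions of the vertices of any simplex are the corresponding coordinates of one of their locations. In particular, the three positions of a triangle form a point of $\Gamma$.

Two points of $\Gamma$ that agree in two coordinates are at distance at most one. Therefore:

$$\begin{gathered}\text{if the positions of an edge agree with the corresponding coordinates of }\omega\in\Gamma,\\\text{then both endpoints are located within distance 2 of }\omega.\end{gathered}\tag{10}$$

By (10) and the choice of names, distinct edges with the same pair of types have distinct encodings. Hence distinct triangles have distinct encodings. Let $F\subset\mathcal X$ be the set of encoded triangles.

*Step 3: exposing $F$.* For $x\in\mathcal X$ with positions $(i,j,l)$, set

$$g(x)=(l-i-j)(l-i-j-1)+\sum_{S\in\mathcal H}\mathbb 1\{x_S\text{ does not encode an edge}\}.$$

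This function belongs to $\mathcal V$, is nonnegative, and vanishes on $F$.

Conversely, suppose $g(x)=0$. Then $(i,j,l)\in\Gamma$, and the three pairs of $x$ encode edges. By (10), all six endpoints are located within distance 2 of $(i,j,l)$, so endpoints with the same name coincide. The three edges thus join three pairwise adjacent vertices, which span a triangle. Hence $F=\{g=0\}$.

Let $\theta$ be the image of $\zeta/\|\zeta\|_1$ on $F$. By (8) and the injectivity of the edge encoding, some $f\in\mathcal V$ equals $\operatorname{sign}\theta$ on $F$. Thus $\theta$ is exposed.

Up to sign, the pair marginals of $\theta$ are the coefficients of $\partial\zeta/\|\zeta\|_1$. By (9),

$$\sum_{S\in\mathcal H}\|\theta_S\|_1=O(2^{-T})=2^{-\Omega(B^2)}.\tag{11}$$

Inequality (5) and Lemma 4 give the flip pair. Since $\partial$ is injective, $|F|$ is at most the number of edges, which is at most $3B^2\le m$.

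Proposition 2 gives the lower bound in iii). Proposition 1 with $s=3$, together with (1), gives the upper bound.

**General cyclic families.** Let $\theta,f,g$ be the three-feature construction. By Lemma 3, one of the following two cases holds. In both, we fix every unused feature at zero and add the indicator that it is nonzero to $g$.

*There is a chordless cycle $i_1,\dots,i_r$ with $r\ge4$.* Place the first two coordinates of $\theta$ in features $i_1$ and $i_2$, and copy the third into all of $i_3,\dots,i_r$. Write the pairwise terms of $f$ and $g$ on $\{i_1,i_2\}$, $\{i_2,i_3\}$, and $\{i_1,i_r\}$. Add to $g$ a sufficiently large multiple of $\sum_{j=3}^{r-1}\mathbb 1\{x_{i_j}\ne x_{i_{j+1}}\}$.

These functions expose the new measure. Each member of $\mathcal H$ contains at most two vertices of the cycle, so its marginal depends on at most two coordinates of $\theta$.

*Some clique lies in no member of $\mathcal H$.* Take a minimal such clique $W$. Then $|W|\ge3$, and every proper subset of $W$ lies in a member of $\mathcal H$. Place $\theta$ on three features of $W$, and take its product with $(\delta_0-\delta_1)/2$ on each of the remaining features, which form a set $W'$. Replace $f$ and $g$ by

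$$f\prod_{i\in W'}(-1)^{x_i}\qquad\text{and}\qquad g+\sum_{i\in W'}\mathbb 1\{x_i>1\}.$$

Both belong to $\mathcal V$, and they expose the new measure. Each member of $\mathcal H$ misses a feature of $W$. If it misses one in $W'$, its marginal is zero. Otherwise, the norm of its marginal is at most that of a pair marginal of $\theta$.

In both cases, (5) and (11) bound $\eta$ by $|\mathcal H|\,3^k\,2^{-\Omega(B^2)}$. For sufficiently large $B$, Lemma 4 proves ii). ∎
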